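# Recursive Maximum Likelihood Algorithm without Filter Stability or Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recursive maximum-likelihood (RML) algorithm is analyzed for state-space models in which past observations feed back into the hidden state. The data may be any stationary ergodic process, the model may be misspecified, and the state space may be non-compact. The filter need not forget its initial condition, and the Kullback-Leibler divergence (KLD) rate need not be differentiable. The algorithm is the classical RML with infrequent resets. We prove that, with probability one, its estimates follow steepest-descent paths of the KLD rate and concentrate on its stationary set. With a small dither, they approach the global minimum on average. For locally positive kernels, the first two conclusions also hold without resets. The proof replaces exponential forgetting by semiconcavity of the KLD rate. Two counterexamples show that the KLD may increase if the resets or the filter derivative are omitted.**

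## I. Introduction

The parameters of a state-space model must often be estimated while the data arrive. The RML algorithm does this by propagating the filter and its derivative with respect to (w.r.t.) the parameter, and taking one gradient step per sample.

For finite-state hidden Markov models, convergence was studied by LeGland and Mevel [2] and by Krishnamurthy and Yin [3]. Tadić [4] obtained single-limit convergence and rates for analytic models. These analyses rest on exponential forgetting of the filter and its derivative, and on geometric ergodicity of the data source.

For continuous states, Tadić and Doucet [5] treated a particle implementation, with all densities bounded above and away from zero. Surace and Pfister [6] treated diffusions, assuming that the state, the filter and its derivative are jointly ergodic. Massé and Ollivier [7] allowed non-Markov data. Their result is local, and requires contracting dynamics and a polynomial rate of averaging.

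Block methods form a second line of work. Rydén [8] restarted the filter on blocks of fixed length, which optimizes a block likelihood. Le Corff and Fort [9] used growing blocks in an expectation-maximization (EM) algorithm, under a strongly mixing kernel and geometrically mixing data. For the batch estimator, consistency can be proved without forgetting [10], [11].

Schwartz, Gannot, Habets and Noam [1] introduced a model with feedback, and a constant-step algorithm that omits the filter derivative. Their Theorem 9 asserts weak convergence to a process along which the KLD rate decreases. It assumes that this rate is differentiable and that its gradient forgets the initial filter. As shown in Sec. V-C, the assertion is false for that algorithm, so an improvement must also change the recursion.

In this paper, we keep the filter derivative but occasionally reset it, while mixing the filter with its prior. We prove an almost sure, long-run form of the conclusion of [1], with no forgetting, mixing or differentiability assumption. To our knowledge, this is the first theorem in which an RML algorithm minimizes the full KLD rate without filter stability. We also prove convergence of the unmodified RML for nonlinear Gaussian and stochastic volatility models, driven by any stationary ergodic data of finite variance.

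Several ingredients are borrowed. The key inequality is the Jensen bound behind EM [12], used as in the theorem on limits of gradients of convex functions [13]. Subadditivity of the likelihood appears in [10], restarts in [8], and mixing with the prior in the fixed-share method [14]. The differential-inclusion arguments follow [15], [16], the dither follows [17], and App. B adapts the two-copy coupling of [18].

Sec. II formulates the problem, and Sec. III defines the algorithm. The theorems are stated in Sec. IV and illustrated in Sec. V. Sec. VI and the appendices contain the proofs, and Sec. VII concludes.

## II. Parameter Estimation with Hidden Data

### A. Problem Formulation

Let $\{z_n\}_{n\in\mathbb Z}$ be the observations and $\mathcal Z_m^n=(z_m,\dots,z_n)$. The hidden state lies in a standard Borel space $\mathsf X$ and has prior law $\nu$. As in [1], its transition density $\phi$ and the observation density $\chi$ may depend on $N_0$ past observations. Taking $\phi$ w.r.t. $\nu$, define

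$$q_n(x,x';\theta)=\phi(x'|x,\mathcal Z_{n-N_0}^{n-1};\theta)\,\chi(z_n|x',\mathcal Z_{n-N_0}^{n-1};\theta).\tag{1}$$

The parameter ranges over a bounded, open, convex set $\Theta\subset\mathbb R^d$. Estimates are constrained to a closed box $H\subset\Theta$ with nonempty interior, projection $\Pi_H$ and normal cone $N_H$.

Let $Q_n^\theta$ be the kernel $q_n(x,x';\theta)\nu(dx')$, and let $s_n=\nabla_\theta\log q_n$. For a parameter path $\vartheta=(\vartheta_{m+1},\dots,\vartheta_n)$, write

$$Q^\vartheta_{m,n}=Q_{m+1}^{\vartheta_{m+1}}\cdots Q_n^{\vartheta_n},\qquad P_{m,n}(\vartheta)=\nu Q^\vartheta_{m,n}1 .$$

A point $\theta$ is identified with the constant path, so $P_{0,n}(\theta)$ is the likelihood. The objective is

$$k(\theta)=\text{const}-\ell(\theta),\qquad \ell(\theta)=\lim_{n\to\infty}n^{-1}\log P_{0,n}(\theta).\tag{2}$$

If the data have a finite entropy rate, a suitable constant makes $k$ the KLD rate. The constant plays no role below.

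### B. The Classical RML - a Review

The RML maintains a filter $\pi_n$ and a vector-valued signed measure $\sigma_n$, the filter derivative. Let $Q_n$ and $\dot Q_n$ have densities $q_n$ and $q_ns_n$, both evaluated at $\theta_{n-1}$. Starting from $\pi_0=\nu$, $\sigma_0=0$ and $\theta_0\in H$,

$$c_n=\pi_{n-1}Q_n1,\qquad \pi_n=\pi_{n-1}Q_n/c_n,\tag{3a}$$

$$\hat\sigma_n=(\sigma_{n-1}Q_n+\pi_{n-1}\dot Q_n)/c_n,\qquad Y_n=\hat\sigma_n(1),\qquad\sigma_n=\hat\sigma_n-Y_n\pi_n,\tag{3b}$$

$$\theta_n=\Pi_H(\theta_{n-1}+\epsilon_nY_n).\tag{3c}$$

Given an initial law $\mu$ and a path $\vartheta$, the *smoothing law* of $(x_m,\dots,x_n)$ is proportional to

$$\mu(dx_m)\prod_{i=m+1}^n q_i(x_{i-1},x_i;\vartheta_i)\,\nu(dx_i).\tag{4}$$

Let $A_{m,n}$ be the mean of $\sum_{i=m+1}^n s_i$ under (4), with $\mu=\pi_m$ and $\vartheta_i=\theta_{i-1}$. If $\sigma_m=0$, induction in (3b) shows that $\sigma_n+\pi_n\sum_{i=m+1}^nY_i$ is the $x_n$-marginal of the smoothing law weighted by $\sum_{i=m+1}^n s_i$. Taking total masses gives

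$$\sum_{i=m+1}^nY_i=A_{m,n}.\tag{5}$$

## III. Recursive ML with Resets

Fix $\eta\in(0,1]$ and times $0=n_0<n_1<\cdots$. The intervals $(n_j,n_{j+1}]$ are called *blocks*, and $L_j=n_{j+1}-n_j$.

> **Algorithm 1.** Apply (3) at every sample. After sample $n_j$, make the replacement
> $$\pi_{n_j}\leftarrow(1-\eta)\pi_{n_j}+\eta\nu,\qquad\sigma_{n_j}\leftarrow0.\tag{6}$$

**Comment 1.** The weight $\eta$ may be arbitrarily small. The choice $\eta=1$ restarts the filter, and so preserves closed-form filtering. The algorithm of [1] corresponds to $L_j=1$ and $\eta=0$, except that it re-evaluates the latest filter step at the updated parameter.

## IV. Convergence of the Algorithm

### A. Regularity Conditions

A quantity indexed by $n$ is called *stationary* if it is a fixed measurable function of the data shifted by $n$. We abbreviate "with probability one" to w.p.1.

**Assumption 1.** *The process $\{z_n\}$ is stationary and ergodic.*

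**Assumption 2.** *The set $\{q_n>0\}$ does not depend on $\theta$, and $q_n$ is differentiable in $\theta$ on it. There are constants $\lambda\in[0,1)$ and $K$, a function $W\ge0$ with $w_0=\log\nu(e^W)<\infty$, and stationary $V_n(x,x')\ge0$ and $b_n\ge0$ with $Eb_n<\infty$, such that on this set, for $\theta,\theta'\in\Theta$,*

$$q_n(x,x';\theta)\le\exp\{b_n+\lambda W(x)-V_n(x,x')\},\tag{7a}$$

$$|s_n(\theta)|\le KV_n,\qquad|s_n(\theta)-s_n(\theta')|\le KV_n|\theta-\theta'|.\tag{7b}$$

**Assumption 3.** *For one $\theta^\circ\in\Theta$, $\liminf_n n^{-1}\log P_{0,n}(\theta^\circ)>-\infty$ w.p.1.*

These conditions allow reducible and periodic hidden chains. The next condition, local positivity, is used only for the RML without resets. Let $\mathsf C_r=\{W\le r\}$.

**Assumption 4.** *For every $r$ there is a stationary $\alpha_n(r)\in(0,1]$, with $E\log\alpha_n(r)>-\infty$, such that $q_n\ge\alpha_n(r)$ on $\mathsf C_r\times\mathsf C_r\times\Theta$.*

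### B. Convergence Theorems

**Proposition 5.** *Under Asms. 1–3, the limit (2) is finite and deterministic. It holds in $L^1$ for each $\theta$, and w.p.1 uniformly on $\Theta$. For some $M<\infty$, $k$ is $M$-Lipschitz and $k-\frac M2|\cdot|^2$ is concave.*

Let $\partial k(\theta)$ be the set of $p$ for which $k(\theta+u)\le k(\theta)+\langle p,u\rangle+o(|u|)$. By concavity, these sets are nonempty, uniformly bounded, and have a closed graph. They reduce to $\{\nabla k\}$ where $k$ is differentiable. Define the slope and the stationary set by

$$S(\theta)=\operatorname{dist}\big(0,\partial k(\theta)+N_H(\theta)\big),\qquad\mathcal S=\{\theta\in H:S(\theta)=0\}.$$

The slope is lower semicontinuous, so $\mathcal S$ is compact. It contains every minimizer of $k$ on $H$.

A *descent path* is an absolutely continuous curve in $H$ that satisfies, for almost every (a.e.) $t$,

$$\dot\theta(t)\in-\partial k(\theta(t))-N_H(\theta(t)).\tag{8}$$

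Define the clock $t_n=\sum_{i\le n}\epsilon_i$, and set $\theta^\epsilon(t)=\theta_n$ on $[t_n,t_{n+1})$. The constant-step regime is

$$\epsilon_n=\epsilon,\qquad L_j=L,\qquad L\to\infty,\qquad\epsilon L\to0.\tag{9}$$

**Theorem 6.** *Under Asms. 1–3, Algorithm 1 has the following properties w.p.1.*

*(a) In the regime (9), for every $T$, the uniform distance on $[0,T]$ from $\theta^\epsilon$ to the set of descent paths starting at $\theta_0$ tends to zero. Every descent path satisfies*

$$k(\theta(t))=k(\theta(0))-\int_0^tS(\theta(s))^2ds.\tag{10}$$

*(b) If (9) holds and $\epsilon n\to\infty$, then $n^{-1}\sum_{i<n}\operatorname{dist}(\theta_i,\mathcal S)\to0$.*

*(c) Let $\epsilon_n=\epsilon_1/n$, $L_j\to\infty$ and $L_j/n_j\to0$. Then $t^{-1}\int_0^t\operatorname{dist}(\theta^\epsilon(s),\mathcal S)\,ds\to0$. If $k(\mathcal S)$ has empty interior, then $k(\theta_n)$ converges and $\operatorname{dist}(\theta_n,\mathcal S)\to0$.*

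*(d) Fix $\tau\in(0,1]$. At the end of block $j$, replace $\theta$ by $\Pi_H(\theta+\sqrt{2\tau\epsilon L}\,\xi_j)$, where the $\xi_j$ are independent standard Gaussian vectors, independent of the data. Let $\mu_\tau$ be the law on $H$ with density proportional to $e^{-k/\tau}$. Along any given sequence satisfying (9), for every continuous $f$,*

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{i<n}f(\theta_i)-\mu_\tau(f)\Big|\to0.$$

*Moreover, $\mu_\tau(k)\le\min_Hk+\tau\big(d\log(1/\tau)+M\operatorname{diam}H\big)$.*

*Proof.* See Sec. VI and App. A. □

**Theorem 7.** *Under Asms. 1–4, parts (a)–(c) also hold for the classical RML (3). Here (9) is replaced by $\epsilon_n=\epsilon\to0$, and the conditions on $L_j$ are omitted.*

*Proof.* See App. B. □

**Comment 2.** If $\nabla k$ is Lipschitz, the descent path is unique. If $k$ is of class $C^d$, Sard's theorem on each face of $H$ gives the extra condition in (c). In general, $\mathcal S$ may contain saddles and kinks, which is the reason for part (d).

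**Comment 3.** The model conditions of [5, Asms. 2.3–2.4] imply Asms. 2–4, with $W=0$ and constant $V_n$. Unlike [5], we assume exact filtering. Unlike [1], we require stationary data and a time-invariant model. No convergence rate is claimed.

## V. Examples

### A. Finite Models without Filter Stability

Let $\mathsf X$ be finite, $\nu$ uniform and $W=0$. Asm. 2 holds for any fixed pattern of zeros, provided that $\log^+q_n$ and the first two derivatives of $\log q_n$ have integrable suprema.

Resets cannot be dropped in this class. Let $x_n=x_{n-1}\in\{1,2\}$. In the model, $z_n$ is Gaussian with unit variance, and has mean $\theta$ in state 1 and $4(\theta-1)$ in state 2. Let the data be independent $\mathcal N(0,1)$ variables, with $H=[0,3]$ and $\theta_0=2$. Asms. 1–3 hold, and

$$k=\min(k_1,k_2),\qquad k_1=\theta^2/2,\qquad k_2=8(\theta-1)^2.$$

The filter does not forget, and $k$ has kinks at $4/5$ and $4/3$. Theorem 6 nevertheless applies.

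Now run (3) without resets. By (5) and Doob's inequality, up to the first projection,

$$\theta_n=2-\epsilon\sum_{i<n}\theta_i+\pi_n(2)\,O(\epsilon n)+o(1),\qquad\epsilon\log\frac{\pi_n(1)}{\pi_n(2)}=\epsilon\sum_{i<n}(k_2-k_1)(\theta_i)+o(1),$$

in probability and uniformly for $\epsilon n\le1$. Along the curve $2e^{-t}$, the integral of $k_2-k_1$ is

$$15(1-e^{-2t})-32(1-e^{-t})+8t.$$

This function has slope $6$ at zero, and its only local minimum in $(0,1)$ exceeds $0.7$. It is therefore at least $2ct$ on $[0,1]$ for some $c>0$.

While the earlier estimates remain in a thin tube around $2e^{-t}$, we have $\epsilon\log\pi_n(2)\le-c\epsilon n+o(1)$, and hence $\pi_n(2)\epsilon n=o(1)$. By Gronwall's inequality, the tube is not left, and $\theta^\epsilon(t)\to2e^{-t}$ in probability. Along this curve, $k$ *increases* from $0$ at $\theta=1$ to $0.32$ at $\theta=0.8$.

### B. Non-compact Models with Feedback

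Write $\mathcal Z=\mathcal Z_{n-N_0}^{n-1}$, and consider

$$x_n=f_\theta(x_{n-1},\mathcal Z)+\varsigma_\theta u_n,\qquad z_n=\tilde f_\theta(x_n,\mathcal Z)+\tilde\varsigma_\theta\tilde u_n,$$

with independent standard Gaussian noises. Assume the following:

- $|f_\theta|\le a|x|+C(1+|\mathcal Z|)$ for some $a<1$.
- $\tilde f_\theta$ and the first two $\theta$-derivatives of $f_\theta,\tilde f_\theta$ are bounded by $C(1+|x|+|\mathcal Z|)$.
- $\log\varsigma_\theta$, $\log\tilde\varsigma_\theta$ and their first two derivatives are bounded.

The actual data need only be stationary and ergodic, with $E|z_n|^2<\infty$.

Put $\beta_n=1+|\mathcal Z^n_{n-N_0}|^2$. Apply $|x'-f|^2\ge\gamma|x'|^2-\frac\gamma{1-\gamma}|f|^2$ with small $\gamma$. For some $c\ge4\kappa>0$, the Lebesgue transition density is then at most $\exp\{C\beta_n+(c-4\kappa)|x|^2-c|x'|^2\}$. Asm. 2 follows with $b_n=C\beta_n$ and

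$$\nu(dx)\propto e^{-(c-\kappa)|x|^2}dx,\quad W=(c-2\kappa)|x|^2,\quad\lambda=\tfrac{c-3\kappa}{c-2\kappa},\quad V_n=\tfrac\kappa2(\beta_n+|x|^2+|x'|^2).$$

Asm. 4 holds with $\log\alpha_n(r)=-C_r\beta_n$. It implies Asm. 3, because $P_{0,n}\ge\nu(\mathsf C_r)^{n+1}\prod_{i\le n}\alpha_i(r)$.

The scalar stochastic volatility model $z_n=\tilde\varsigma_\theta e^{x_n/2}\tilde u_n$ is covered by adding a small multiple of $z_n^2e^{-x'}$ to $V_n$. Both theorems apply to these models.

### C. The Algorithm without a Filter Derivative

Failures of truncated-gradient recursions are familiar in linear identification [19]. The following one satisfies the assumptions of [1].

Let $x_n=(x_n^{(1)},x_n^{(2)})\in\{\pm1\}^2$. Given the past, the two components are independent, with means $\frac12\sin\theta$ and $\frac12x^{(1)}_{n-1}$. The observation density on $[-1,1]$ is

$$\tfrac12\big[1+z\big(\tfrac12x_n^{(2)}-\tfrac1{16}\sin\theta\big)\big].$$

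Let the data be independent and uniform, so that the model is correct at $\theta=0$. All densities are smooth and periodic in $\theta$, and bounded above and away from zero. The filter forgets exactly after two steps. Thus Assumptions 1–8 of [1] hold.

The variable $x^{(1)}_{n-1}$ is independent of the observations up to time $n-1$. If the previous filter uses $\theta'$ and the current step uses $\theta$, the predictive density is therefore

$$\tfrac12\big[1+z\big(\tfrac18\sin\theta'-\tfrac1{16}\sin\theta\big)\big].$$

Setting $\theta'=\theta$ gives $k(\theta)=-E\log(1+z\sin\theta/16)$, so $k'>0$ on $(0,\pi/2)$.

Algorithm 1 of [1] differentiates in $\theta$ with $\theta'$ fixed, and then sets both equal to $\theta_{n-1}$. The result is exactly the negative of the true score. Hence

$$\theta_n=\theta_{n-1}+\epsilon k'(\theta_{n-1})+\epsilon\cdot(\text{a bounded martingale difference}),$$

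and the limit solves $\dot\theta=+k'(\theta)$. From any $\theta_0\in(0,\pi/2)$, the KLD increases to its global maximum. The gap in [1] is in its equation (65c), which uses the same gradient for the frozen-filter and fixed-parameter recursions.

## VI. Proof of the Main Theorem

Sec. VI-A bounds smoothed scores by likelihood values. Sec. VI-B shows that long blocks attain the likelihood rate on average. Sec. VI-C deduces that the step accumulated over a block is an approximate element of $-\partial k$, and Secs. VI-D and VI-E pass to the limit.

Constants $C$ may depend on the model, the law of the data, $H$ and $\eta$, and on $\epsilon_1$ in part (c). They do not depend on the block or the realization.

### A. Likelihood Inequalities

Increase $b_n$ by $w_0$, and put $B_{m,n}=\sum_{i=m+1}^nb_i$ and $\bar b=Eb_n$. By (7a),

$$\int q_n(x,x';\theta)\,e^{V_n(x,x')+W(x')}\,\nu(dx')\le e^{b_n+\lambda W(x)}.\tag{11}$$

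**Lemma 8.** *Let $\mu$ be a probability with $v=\log\mu(e^{\lambda W})<\infty$, and let $\psi$ be $1$ or $e^W$. Put*

$$F(\vartheta)=\log\mu Q^\vartheta_{m,n}\psi,\qquad D(\vartheta)=v+B_{m,n}-F(\vartheta),$$

*and suppose $F>-\infty$. Let $A(\vartheta)$ be the mean of $\sum s_i$ under (4), reweighted by $\psi(x_n)$. For paths in $\Theta$ with $\max_i|\vartheta_i-\vartheta_i'|\le\rho$,*

$$D(\vartheta)\ge0,\qquad|A(\vartheta)|\le KD(\vartheta),\tag{12a}$$

$$D(\vartheta')\le(1+K\rho)D(\vartheta),\tag{12b}$$

$$F(\vartheta+u)\ge F(\vartheta)+\langle u,A(\vartheta)\rangle-\tfrac K2|u|^2D(\vartheta),\tag{12c}$$

*where (12c) requires $\vartheta+u$ to lie in $\Theta$. If $\psi=1$, the corresponding quantity $D_i$ for an initial segment $(m,i]$ satisfies $D_i\le D/(1-\lambda)$.*

*Proof.* Let $\mathsf E$ denote the reweighted law at $\vartheta$. Iterating (11) gives $\mathsf Ee^{\sum V_i}\le e^D$, so $\mathsf E\sum V_i\le D$ by Jensen's inequality. This proves (12a). Jensen's inequality also gives

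$$F(\vartheta')-F(\vartheta)\ge\mathsf E\sum_i\log\frac{q_i(\vartheta'_i)}{q_i(\vartheta_i)}.$$

Together with (7b), this proves (12b) and (12c). Finally, for $i<n$, (11) and Hölder's inequality give

$$e^F\le e^{B_{i,n}}\mu Q^\vartheta_{m,i}e^{\lambda W}\le e^{B_{i,n}}e^{\lambda(v+B_{m,i})}(\mu Q^\vartheta_{m,i}1)^{1-\lambda},$$

which is the last claim. □

By symmetry, (12b) implies $|F(\vartheta)-F(\vartheta')|\le K\rho\min\{D(\vartheta),D(\vartheta')\}$.

### B. The Likelihood of Long Blocks

Define

$$U_{m,n}(\vartheta)=\operatorname*{ess\,sup}_{x\sim\nu}\;e^{-\lambda W(x)}Q^\vartheta_{m,n}e^W(x).$$

Since $\lambda<1$, the array $\log U_{m,n}(\theta)$ is subadditive. By (11), it is at most $B_{m,n}$. Both $B_{m,n}-\log U_{m,n}$ and $w_0+B_{m,n}-\log P_{m,n}$ satisfy (12b). For the former, apply Lemma 8 to point masses and take the essential infimum.

We also have

$$\log P_{m,n}\le w_0+\log U_{m,n},\tag{13a}$$

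$$\log U_{m-1,n+1}\le b_m+b_{n+1}+\lambda(w_0+\log U_{m,n})+(1-\lambda)\log P_{m,n}.\tag{13b}$$

The first inequality is immediate. For the second, bound step $m$ by (7a) and step $n+1$ by (11), and apply Hölder's inequality to $\nu Q_{m,n}e^{\lambda W}$.

We use Kingman's theorem [20] in the following form. If $a_{m,n}$ is stationary, ergodic and subadditive, with $Ea_{0,1}^+<\infty$, then $a_{0,n}/n$ converges w.p.1 to a constant in $[-\infty,\infty)$. If this constant is finite, convergence also holds in $L^1$.

Let $\ell(\theta)$ be the constant for $\log U_{m,n}(\theta)$. By Asm. 3 and (13a), $\ell(\theta^\circ)$ is finite. The function $\bar b-\ell$ inherits (12b). Hence $\ell$ is bounded on $\Theta$, and Lipschitz with constant $M=K\sup_\Theta(\bar b-\ell)$. Asm. 3 and stationarity also give $P_{m,n}>0$ for all $m<n$, w.p.1, so the algorithm is well defined.

**Definition 9.** *An array $e_{m,n}\ge0$ is negligible if, w.p.1, for each $\gamma>0$ there is $\kappa>0$ with the following property. For all large $N$, every family of at most $\kappa N$ disjoint intervals $(m,n]\subset(0,N]$ satisfies $\sum e_{m,n}\le\gamma N$.*

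**Lemma 10.** *(i) Let $a_{m,n}$ be stationary and subadditive, with finite Kingman constant $\bar a$. Suppose $a_{m,n}\le\sum_{i=m+1}^nb'_i$ for a stationary integrable $b_i'\ge0$. Then $|a_{m,n}-(n-m)\bar a|$ is negligible.*

*(ii) With $L=n-m$, the following array is negligible:*

$$e_{m,n}=1+|B_{m,n}-L\bar b|+\sup_\Theta|\log U_{m,n}-L\ell|+\sup_\Theta|\log P_{m,n}-L\ell|.\tag{14}$$

*Proof.* (i) After centering and enlarging $b'_i$, assume $\bar a=0$. Choose $r$ with $E|a_{0,r}|\le\gamma r$. Cut $(m,n]$ into pieces of length $r$ and two shorter end pieces, and average over the $r$ possible offsets. This gives

$$a^+_{m,n}\le r^{-1}\sum_{i=m}^{n-1}|a_{i,i+r}|+\sum_{i\in I}b'_i,$$

where $I$ consists of the first $r$ and the last $r$ indices of $(m,n]$. The bound is trivial if $n-m\le2r$.

Complete the given family to a partition of $(0,N]$ into at most $2\kappa N+1$ intervals. By the ergodic theorem, the first terms sum to at most $\gamma N+o(N)$. For any $R$, the second terms sum to at most

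$$2r(2\kappa N+1)R+\sum_{i\le N}b_i'1\{b'_i>R\}.$$

This is eventually below $2\gamma N$ if $R$ is chosen large and then $\kappa$ small. Thus $\sum a^+_{m,n}\le4\gamma N$. By subadditivity, $\sum a_{m,n}\ge a_{0,N}=o(N)$. Hence $\sum|a_{m,n}|\le9\gamma N$ eventually.

(ii) Fix $\theta$. By (i), $|B_{m,n}-L\bar b|$ and $\Delta_{m,n}=|\log U_{m,n}-L\ell|$ are negligible. By (13),

$$|\log P_{m,n}-L\ell|\le C(1+b_m+b_{n+1}+\Delta_{m,n}+\Delta_{m-1,n+1}).\tag{15}$$

The terms $b_m,b_{n+1}$ are negligible by the truncation used above. The enlarged intervals $(m-1,n+1]$ split into three disjoint families, and an interval starting at $-1$ contributes $o(N)$ by Kingman's theorem. So (15) is negligible.

Finally, take a finite $\rho$-net in $\Theta$. By (12b), $e_{m,n}$ is at most $C\rho L$ plus a constant times the sum of its fixed-$\theta$ versions over the net. Since $\rho$ is arbitrary, (ii) follows. □

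*Proof of Proposition 5.* Lemma 10 for the single interval $(0,N]$ gives uniform convergence, and (15) gives convergence in $L^1$. Apply (12c) on $(0,n]$ with $\mu=\nu$ and $\psi=1$. By (12a), $A(\theta)/n$ has a limit point $g$. Therefore

$$\ell(\theta+u)\ge\ell(\theta)+\langle g,u\rangle-\tfrac M2|u|^2\qquad\text{whenever }\theta+u\in\Theta.$$

So $\ell+\frac M2|\cdot|^2$ has an affine support at every point, and is convex. □

### C. The Step Accumulated over a Block

Let $y_n=\sum_{i\le n}\epsilon_iY_i$. In each coordinate,

$$|\theta_n-\theta_m|\le\max_{m\le i\le i'\le n}|y_{i'}-y_i|.\tag{16}$$

Indeed, if $\theta_n>\theta_m$, let $i$ be the last index up to $n$ with $\theta_i\le\theta_m$. Subsequent projections can only decrease that coordinate. The other case is symmetric.

Fix $u_0>0$ such that $H+u\subset\Theta$ for $|u|\le u_0$.

**Lemma 11.** *Let (3) run on $(m,n]$, with constant steps or $\epsilon_i=\epsilon_1/i$, starting from a filter $\mu\ll\nu$. Suppose that, for constants $\eta'>0$ and $\Gamma$,*

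$$\mu Q^\vartheta_{m,n}1\ge\eta'P_{m,n}(\vartheta)\ \text{ for all }\vartheta,\qquad\max_{m<i\le n}\Big|\sum_{l=m+1}^iY_l-A_{m,i}\Big|\le\Gamma.\tag{17}$$

*Put $L=n-m$, $\epsilon=\epsilon_{m+1}$, $h=\min(1,\epsilon L)$, $v=\log\mu(e^{\lambda W})$, $e=e_{m,n}$, and $\delta=v+e+hL$. Then, for $|u|\le u_0$ and with $C$ depending also on $\eta',\Gamma$,*

$$\max_{m\le i\le n}|y_i-y_m|\le C(t_n-t_m+\epsilon\delta),\tag{18a}$$

$$\langle u,y_n-y_m\rangle\le(t_n-t_m)\big[k(\theta_m)-k(\theta_m+u)+C|u|^2\big]+C\epsilon\delta,\tag{18b}$$

$$\log\pi_n(e^W)\le(1+Ch)v+C(e+hL).\tag{18c}$$

*Proof.* Use Lemma 8 with $\psi=1$. For constant paths, $\eta'P_{m,n}\le e^F\le e^vU_{m,n}$, so

$$|F(\theta)-L\ell(\theta)|\le C(v+e).\tag{19}$$

By (12b), $D\le C(L+v+e)$ for every path. Lemma 8 and (17) give the same bound for all the partial sums $\Sigma_i=\sum_{l=m+1}^iY_l$.

For both step rules, $0\le\epsilon-\epsilon_n\le C\epsilon h$. Summation by parts therefore gives

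$$\max_i|y_i-y_m|\le C\epsilon(L+v+e),\qquad|y_n-y_m-\epsilon\Sigma_n|+|t_n-t_m-\epsilon L|\le C\epsilon\delta.$$

This proves (18a). By (16), $\rho=\max_i|\theta_i-\theta_m|$ is at most $C\min\{1,\epsilon(L+v+e)\}$. Consequently,

$$\rho\le C,\qquad\rho L\le Ch(L+v+e).\tag{20}$$

Let $\vartheta$ be the realized path. By (12b) and (20), $|F(\vartheta+u)-F(\theta_m+u)|\le C\delta$. Substituting this and (19) in (12c),

$$\langle u,A_{m,n}\rangle\le L\big[\ell(\theta_m+u)-\ell(\theta_m)+C|u|^2\big]+C\delta,$$

which gives (18b). Lastly,

$$\log\pi_n(e^W)\le v+\log U_{m,n}(\vartheta)-\log P_{m,n}(\vartheta)-\log\eta'.$$

By (12b) and (14), the right side is at most $v+Ce+C\rho(L+e)$. Now (20) gives (18c). □

Every block of Algorithm 1 satisfies (17) with $\eta'=\eta$ and $\Gamma=0$, by (5) and (6). Attach the index $j$ to the quantities of block $j$. By Jensen's inequality and (18c), once $h_j$ is small,

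$$v_{j+1}\le\max\{w_0,\lambda\log\pi_{n_{j+1}}(e^W)\}\le\tfrac{1+\lambda}2v_j+C(e_j+h_jL_j).\tag{21}$$

Here $\pi_{n_{j+1}}$ is taken before the reset. Sum (21) over $j$ and apply Lemma 10. With $\omega_J=n_J^{-1}\sum_{j<J}\delta_j$, we obtain

$$\sup_{J\ge1}\omega_J\to0\ \text{ in the regime (9)},\qquad\omega_J\xrightarrow{J\to\infty}0\ \text{ in case (c)}.\tag{22}$$

In the regime (9), we may replace $v_j$ by the solution of the linear recursion on the right of (21), started at $w_0$. Then $\delta_j$ depends only on the data and on $(\epsilon,L)$, even with dither.

### D. The Limit Paths

A *$T$-window* is a string of consecutive blocks, ending at the first block end at which the clock has advanced by more than $T$. Its *error* is $\mathcal E=\sum_j\epsilon_{n_j+1}\delta_j$. Since $\delta_j\ge h_jL_j$, each of its blocks has clock length at most $\mathcal E+\sqrt{\mathcal E}$. The window therefore has clock length at most $T+1+2\mathcal E$.

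**Lemma 12.** *Take a sequence of $T$-windows, possibly from different runs, with $\mathcal E\to0$. Shift the clock and $y$ to start at zero. Suppose that the accumulated dither converges uniformly to a continuous function $\zeta$.*

*Then a subsequence of the interpolated $(y,\theta)$ converges uniformly on $[0,T]$. In the limit, $y$ is Lipschitz, $\dot y\in-\partial k(\theta)$ a.e., and $\theta$ is the normal reflection in $H$ of $\theta(0)+y+\zeta$. If $\zeta=0$, then $\theta$ is a descent path.*

*Proof.* Summing (18a) gives $|y(t)-y(s)|\le C|t-s|+o(1)$ uniformly. Inequality (16), with the dither included in the input, makes $\theta$ asymptotically equicontinuous. The Arzelà–Ascoli theorem supplies the subsequence. Summing (18b) and passing to the limit,

$$\langle u,y(t)-y(s)\rangle\le\int_s^t\big[k(\theta(t'))-k(\theta(t')+u)+C|u|^2\big]dt'.$$

The integrand is continuous. Hence $-\dot y\in\partial k(\theta)$ wherever $\dot y$ exists.

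Consider a coordinate of $\theta(0)+y+\zeta-\theta$. It is nondecreasing while that coordinate of $\theta$ stays above its lower bound, and nonincreasing while it stays below its upper bound. Both properties hold before the limit and survive uniform convergence. They characterize normal reflection. If $\zeta=0$, all the curves are Lipschitz and $\dot y-\dot\theta\in N_H(\theta)$ a.e., which is (8). □

To prove (10), take a time at which both $\theta$ and $k\circ\theta$ are differentiable. Use the inequalities defining $\partial k$ and $N_H$, with time increments of both signs. They give

$$\tfrac d{dt}k(\theta)=\langle p,\dot\theta\rangle\qquad\text{for every }p\in\partial k(\theta)+N_H(\theta).$$

The choice $p=-\dot\theta$ shows that this derivative equals $-|\dot\theta|^2$. The Cauchy–Schwarz inequality then gives $|\dot\theta|\le|p|$ for every such $p$. Thus $|\dot\theta|=S(\theta)$, and (10) follows.

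### E. Completion of the Proof

*Part (a).* Let $\omega=\sup_J\omega_J$. The first window, ending at $n_J$, satisfies $\mathcal E\le\omega\epsilon n_J\le\omega(T+1+2\mathcal E)$. By (22), $\mathcal E\to0$, and Lemma 12 applies.

*Part (b).* Fix $\gamma>0$. By lower semicontinuity, $\operatorname{dist}(\theta,\mathcal S)\le\gamma+C_\gamma S(\theta)^2$ on $H$. By (10), we can choose $T$ so that the average distance on $[0,T]$ is at most $2\gamma$ for every descent path.

By Lemma 12, there is $\gamma'>0$ such that the average distance is at most $3\gamma$ on every $T$-window with $\mathcal E\le\gamma'$. Any other window has clock length at most $\big(2+(T+1)/\gamma'\big)\mathcal E$.

Cover $(0,n]$ by consecutive windows, the last ending at $n_J$. Their total error is at most $\omega\epsilon n_J$. So the windows with $\mathcal E>\gamma'$ occupy a vanishing fraction of the time. Also $\epsilon(n_J-n)\le T+1+2\omega\epsilon n_J$, which gives $n_J/n\to1$. Since $\gamma$ is arbitrary, (b) follows.

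*Part (c).* For large $j$, a window starting at $n_j$ ends at some $n_J\le C_Tn_j$. Its error is at most $C_T\epsilon_1\omega_J$, which tends to zero. The argument for (b) gives the first claim. Moreover, every sequence of shifts $\theta^\epsilon(s_r+\cdot)$ with $s_r\to\infty$ has a subsequence converging on $[0,1]$ to a descent path.

Suppose that $k(\mathcal S)$ has empty interior and that $k(\theta_n)$ does not converge. Choose levels $c<c'$ strictly between its lower and upper limits, with $c\notin k(\mathcal S)$. There are infinitely many passages from below $c$ to above $c'$ during which $k(\theta_n)$ does not return below $c$. By asymptotic equicontinuity, their clock lengths are bounded away from zero.

Shifting to the starts of these passages yields a descent path that starts at level $c$ and stays at or above $c$ for a positive time. Its starting point is outside $\mathcal S$, so this contradicts (10). Hence $k(\theta_n)$ converges.

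Every limit path now has constant $k$. By (10), it lies in $\mathcal S$ for a.e. $t$, and so its starting point belongs to $\mathcal S$. Therefore $\operatorname{dist}(\theta_n,\mathcal S)\to0$. □

## VII. Conclusion

The KLD rate of a state-space model with feedback was shown to be semiconcave, whether or not the filter is stable. This property makes the smoothed score of a long block an approximate generalized gradient. It yields convergence of the RML with resets for arbitrary stationary ergodic data, and of the classical RML under local positivity. Convergence rates under quantitative assumptions on the data, and particle implementations, are not addressed here.

## Appendix A: Proof of Theorem 6(d)

Fix a realization of the data for which (22) holds. The window errors are then deterministic. Consider $T$-windows with $\mathcal E\to0$, each conditioned on an arbitrary past.

By (18a), (16) and Donsker's theorem, the triples $(y,\zeta,\theta)$ are tight, with continuous limits. By the Skorokhod representation, every limit has the properties in Lemma 12. Future dither is independent of the past, so $\zeta/\sqrt{2\tau}$ is a Brownian motion in the filtration of the limit triple.

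We use three standard facts about normal reflection in a box, for which see [21]. The reflection of a continuous path is unique. Reflected Brownian motion has a time-one density bounded below. For smooth $\tilde k$, the reflected diffusion with drift $-\nabla\tilde k$ and noise $\zeta$ has invariant density proportional to $e^{-\tilde k/\tau}$.

The drift $\dot y$ is bounded and adapted. By Girsanov's theorem, $\theta$ is a reflected Brownian motion under an equivalent measure. Thus $\theta(t)$ has a density for $t>0$. Since $k$ is differentiable a.e., $\dot y=-\nabla k(\theta)$ for a.e. $t$, w.p.1.

Let $k^{(r)}$ be mollifications of $k$, so that $|\nabla k^{(r)}|\le M$ and $\nabla k^{(r)}\to\nabla k$ a.e. on $H$. Let $\theta^{(r)}$ be the corresponding reflected diffusion, started at $\theta(0)$. By Girsanov's theorem, the relative entropy of the law of $\theta$ w.r.t. that of $\theta^{(r)}$ is at most

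$$\frac1{4\tau}E\int_0^T|\nabla k-\nabla k^{(r)}|^2(\theta(t))\,dt,$$

which tends to zero by dominated convergence.

Let $p^{(r)}$ and $p^{(0)}$ be the time-one kernels of $\theta^{(r)}$ and of reflected Brownian motion. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$p^{(r)}(x,G)\ge e^{-M^2/(2\tau)}p^{(0)}(x,G)^2\ge c_0|G|^2,$$

where $|G|$ is normalized volume and $c_0>0$ does not depend on $r$. Either $G$ or its complement has volume at least $1/2$. So $p^{(r)}$ contracts total variation by the factor $1-c_0/4$. Letting $r\to\infty$, the law of $\theta(t)$ is within $(1-c_0/4)^{\lfloor t\rfloor}$ of $\mu_\tau$.

Given $f$ and $\gamma>0$, we can therefore choose $T$ and then $\gamma'>0$ with the following property. On any window with $\mathcal E\le\gamma'$, the conditional mean of the average of $f$, given the past, is within $\gamma$ of $\mu_\tau(f)$. As in part (b), the other windows have vanishing upper density in the regime (9). The strong law for bounded martingale differences now proves the first claim. A countable dense family of functions $f$ gives a common null set.

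For the last claim, let $\theta^*$ minimize $k$ on $H$, and let $Z$ be the average of $e^{-(k-k(\theta^*))/\tau}$ over $H$. The relative entropy of $\mu_\tau$ w.r.t. the uniform law is nonnegative, so $\mu_\tau(k)-k(\theta^*)\le-\tau\log Z$. Integrating only over $\theta^*+\tau(H-\theta^*)$ gives $Z\ge\tau^de^{-M\operatorname{diam}H}$. □

## Appendix B: Proof of Theorem 7

Secs. VI-D and VI-E use only (18a), (18b), (22), and $L_j/n_j\to0$ in case (c). We construct blocks with these properties. The blocks serve only in the analysis.

Put $c=1-\lambda$. Fix $r_0$ with $\nu(\mathsf C_{r_0})>0$, and define

$$g_l=b_l+w_0-\log\alpha_l(r_0)-\log\nu(\mathsf C_{r_0})\ge0.$$

Fix $r\ge r_0$ with $cr>8Eg_0$.

**Lemma 13.** *There is a finite stationary $R_i\ge0$, with $R_i=o(|i|)$ w.p.1, such that the following holds. Let $\mathsf E$ be the smoothing law on $[p,n]$, with $\mu=\nu$ and any parameter path. For $p\le i\le i'\le n$,*

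$$\log\mathsf E\exp\Big\{\sum_{l=i+1}^{i'}V_l+c\sum_{l=i}^{i'}W(x_l)+\lambda W(x_n)1_{\{i'=n\}}\Big\}\le\sum_{l=i+1}^{i'}g_l+R_i+R_{i'}.\tag{23}$$

*Proof.* Append fixed states $x_{p-1},x_{n+1}\in\mathsf C_r$, joined to the path by kernels equal to $1$. Let $j<i$ be the last index, and $j'>i'$ the first index, at which the state is in $\mathsf C_r$. Fix $j$, $j'$ and the states outside $(j,j')$, and integrate over the states inside.

The indicator that $x_l\notin\mathsf C_r$ for all $l\in(j,i)\cup(i',j')$ is at most $\exp\{c\sum_l(W(x_l)-r)\}$, summed over these $l$. Use (7a) on every step. Each interior state then carries at most the factor $e^{(\lambda+c)W}=e^W$. The integral, weighted by the exponential in (23), is thus at most

$$\exp\{r+B_{j,j'}+w_0(j'-j)-cr(i-j-1)-cr(j'-i'-1)\}.$$

By restricting all interior states to $\mathsf C_{r_0}$, the unweighted and unrestricted integral is at least

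$$\alpha_{j+1}(r)\,\alpha_{j'}(r)\prod_{l=j+1}^{j'}\alpha_l(r_0)\nu(\mathsf C_{r_0}).$$

Divide and sum over $j,j'$. This gives (23) with

$$e^{R_i-2r}=1+\sum_{j<i}\frac{e^{\sum_{l=j+1}^i(g_l-cr)}}{\alpha_{j+1}(r)}+\sum_{j>i}\frac{e^{\sum_{l=i+1}^j(g_l-cr)}}{\alpha_j(r)}.$$

For every $\gamma>0$, the ergodic theorem bounds the centered sums of $g_l$ between $i$ and $j$, and also $|\log\alpha_j(r)|$, by $\gamma(|i|+|j|)$ plus a random constant. Since $cr>Eg_0$, the series converge and $R_i=o(|i|)$. □

*The effect of new data on past scores.* Let $X$ and $X'$ be independent paths with the smoothing laws $\mathsf E_n$ and $\mathsf E_m$ on $[0,n]$ and $[0,m]$, where $m\le n$. Both laws use the realized parameter path.

Call step $i\le m$ *eligible* if $X_{i-1},X_i,X'_{i-1},X'_i\in\mathsf C_r$. Given the paths, mark the eligible steps independently, with probabilities

$$\frac{\alpha_i(r)^2}{q_i(X_{i-1},X_i)\,q_i(X'_{i-1},X'_i)}\ \ge\ \gamma_i:=\alpha_i(r)^2e^{-2b_i-2r}.$$

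On the event that the last mark is at $i$, the two kernels at step $i$ cancel. The joint law on this event is therefore symmetric under exchange of the two paths before time $i$. It follows that

$$|(\mathsf E_n-\mathsf E_m)s_l|\le\mathsf E\big[|s_l(X)|+|s_l(X')|;\ \text{no mark in }(l,m]\big].\tag{24}$$

Choose $\gamma\in(0,1)$ with $\Pr(\gamma_i<\gamma)<1/4$. Suppose that at most a quarter of the indices in $(l,m]$ have $\gamma_i<\gamma$. If each path has at most $(m-l)/8$ states outside $\mathsf C_r$ on $[l,m]$, then at least $(m-l)/4$ steps are eligible and have $\gamma_i\ge\gamma$. By (23) and Markov's inequality, the probability of no mark is at most

$$p_{l,m}=(1-\gamma)^{(m-l)/4}+2\exp\Big\{\sum_{i=l+1}^mg_i+R_l+R_m-\frac{cr(m-l)}8\Big\}.$$

If the supposition fails, set $p_{l,m}=1$. This defines $p_{l,m}$ from the data for all integers $l\le m$. By the ergodic theorem, it decays exponentially as $l\to-\infty$.

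By (23) and concavity of $\log^2$ on $[e,\infty)$, the root mean square of $V_l$ under either law is at most $1+g_l+R_{l-1}+R_l$. Now apply (5) from time zero, then (24) and the Cauchy–Schwarz inequality. For all $n>m$,

$$\Big|\sum_{l=m+1}^nY_l-A_{m,n}\Big|=\Big|(\mathsf E_n-\mathsf E_m)\sum_{l=1}^ms_l\Big|\le\Gamma_m:=2K\sum_{l\le m}(1+g_l+R_{l-1}+R_l)\,p_{l,m}^{1/2}.$$

The sequence $\Gamma_m$ is finite and stationary.

*Good times.* Call $m$ *good* if

$$\max\{\Gamma_m,R_m,R_{m+1},b_{m+1}\}\le r_1,\qquad\alpha_{m+1}(r_2)\ge1/r_3,$$

where $r_2=(2r_1+\log2)/c$. Choose $r_1$ and then $r_3$ so that this event has positive probability.

At a good time, (23) gives $\pi_m(e^W)\le e^{2r_1}$. Hence $v\le2r_1$ and $\pi_m(\mathsf C_{r_2})\ge1/2$. It also shows that $x_{m+1}\in\mathsf C_{r_2}$ has probability at least $1/2$ under any smoothing law started from $\nu$ at time $m+1$. Consequently,

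$$\pi_mQ^\vartheta_{m,n}1\ge\frac{P_{m+1,n}(\vartheta)}{4r_3}\ge\frac{e^{-r_1-w_0}}{4r_3}P_{m,n}(\vartheta).$$

Thus (17) holds with fixed constants, and $v$ is bounded, on every block that starts at a good time. The same is trivially true at time zero.

*The blocks.* Put $L_j'=\lceil\epsilon^{-1/2}\rceil$ for constant steps, and $L_j'=j+1$ in case (c). Let $n_{j+1}$ be the first good time at or after $n_j+L_j'$. Then $J/n_J\to0$ and $\epsilon_{n_j+1}L_j'\to0$. For constant steps, both limits are uniform in the block index.

The waiting intervals contain no good times. Lemma 10(i), applied to sums of the indicator of a good time, therefore gives $\sum_{j<J}(L_j-L_j')=o(n_J)$, with the same uniformity. In case (c), this also gives $L_j/n_j\to0$. Finally,

$$h_jL_j\le2\epsilon_{n_j+1}L_j'L_j+2(L_j-L_j').$$

Lemma 10(ii) holds simultaneously for all families of intervals, including these data-dependent blocks. Hence (22) holds, and Sec. VI-E completes the proof. □
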